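\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\setlist[itemize]{label=$\vartriangleright$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Nd}{\mathcal N_{\rm det}}
\newcommand{\Nr}{\mathcal N_{\rm rand}}

\title{Oracle Complexity of Convex Optimization under\\ $(L_0,L_1)$-Smoothness in Every Banach Space}
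\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex $(L_0,L_1)$-smooth function can be exponentially steep at distance $R$ from its minimizer. In Euclidean space, leaving the steep region takes about $L_1R$ gradient calls. We find the corresponding law in every infinite-dimensional Banach space. Let $q\in[2,\infty]$ be the infimum of the power types of its equivalent uniformly convex norms. For $L_0R^2\ge\varepsilon$, both the deterministic and the randomized complexity of reaching accuracy $\varepsilon$ equal $(L_0R^2/\varepsilon+L_1^2R^2)^{q/(q+2)+o(1)}$. We also find the dependence on the initial optimality gap. The bounds match up to constants whenever the infimum is attained or infinite, which covers all $L_p$ spaces and Schatten classes. In particular, acceleration is possible exactly in superreflexive spaces. To our knowledge, the lower bound is new in this generality even for $L_1=0$. It also shows that mirror descent has the optimal exponent for Lipschitz convex minimization in every such space. The proof replaces rotations by block sums of a martingale, and it builds a smooth maximum whose curvature decreases when its gradient spreads out.
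\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space. This paper concerns the problem
\[
 f(x)\to\min_{x\in X}
\]
for a convex function that is $(L_0,L_1)$-smooth in the norm of $X$. If $f$ is twice continuously differentiable, this means that
\[
 \nabla^2f(x)[u,u]\le\bigl(L_0+L_1\norm{\nabla f(x)}_*\bigr)\norm u^2 .
\]
A method starts at the origin, knows that some minimizer $x^\ast$ has norm at most $R$, and has to find $\hat x$ with $f(\hat x)-f^\ast\le\varepsilon$. It may also know a bound $\Delta$ on $f(0)-f^\ast$.

The condition goes back to the study of gradient clipping by \citet{zhang}. Its distinctive feature is a region of exponentially large gradients between the starting point and the minimizer. \citet{partI} showed that in Euclidean space this region adds $L_1R$ calls to the classical $\sqrt{L_0R^2/\varepsilon}$, and only $(L_1R)^{2/3}$ calls if $\Delta=4\varepsilon$, up to logarithms. Their proofs use the inner product and rotation invariance. However, all three numbers $L_0,L_1,R$ depend on the norm, and sign methods, spectral methods and mirror descent are designed for other norms. Which property of the norm sets the price of large gradients? We show that a single number does, and that the same number governs the classical term.

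\paragraph{Notation.} The norms of $X$ and $X^*$ are $\norm\cdot$ and $\norm\cdot_*$. On $\R^n$ we use the usual norms $\norm\cdot_p$, and inequalities between vectors are coordinatewise. We abbreviate
\[
 \kappa=\frac{L_0R^2}\varepsilon,\qquad \nu=L_1R,\qquad \Lambda=\log\frac\Delta\varepsilon ,
\]
and assume throughout that $\kappa\ge1$ and $4\varepsilon\le\Delta\le\infty$. The value $\Delta=\infty$ corresponds to knowing only the radius.

\paragraph{Main result.} Let $q=q(X)\in[2,\infty]$ be the index of Definition~\ref{def:index}. By a theorem of \citet{pisier}, it is the infimum of the exponents $q$ for which $X$ has an equivalent norm with modulus of convexity at least $ct^q$. Put
\begin{equation}\label{eq:Psi}
 \Psi_q=\kappa^{\frac q{q+2}}+\min\Bigl\{\nu^{\frac{2q}{q+2}},\ (\nu\Lambda)^{\frac q{q+1}}\Bigr\}.
\end{equation}
For $q=\infty$ the exponents are understood as limits, and for $\nu=0$ the minimum is zero. Theorem~\ref{thm:main} states that in \emph{every} infinite-dimensional Banach space the optimal number $N$ of oracle calls, with or without randomization, satisfies
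\[
 1+N=\Psi_q^{\,1+o(1)}\qquad(\Psi_q\to\infty).
\]
If the index is attained, then $1+N=\Theta(\Psi_q)$ with no logarithmic factors. Table~\ref{tab:results} lists special cases.

For $q=\infty$ the complexity is $\Theta(\kappa+\min\{\nu^2,\nu\Lambda\})$, the bound known for unaccelerated Euclidean gradient descent \citep{gorbunov,vankov}. This case occurs exactly when $X$ is not superreflexive, and it includes the maximum norm and the spectral norm. In every other space all the exponents are strictly smaller.

\paragraph{Upper and lower bounds.} The upper bound converts any online linear learner into an accelerated method. The larger part of the work is the lower bound, which faces two obstacles.

First, a general space has no rotations, and its index need not be witnessed by any copy of $\ell_q^n$. We obtain a martingale from a cutting game and sum it over long blocks. The block sums are almost invisible from earlier queries, yet they retain the margin that an $\ell_q$ basis would have.

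Second, membership in the class requires a \emph{lower} bound on the gradient wherever the curvature is large. When many links of a chain are active, their gradients can partly cancel while their curvatures add. We construct a smooth maximum whose $\ell_\infty$ curvature is bounded by the $\ell_2$ norm of its own gradient, and show that this suffices in any space.

\paragraph{Related work.} Euclidean methods for convex $(L_0,L_1)$-smooth problems were developed by \citet{gorbunov,vankov,tyurin}, and \citet{yu} analyzed mirror descent under generalized smoothness. For $L_1=0$, the exponent $q/(q+2)$ is achieved by the methods of \citet{nn,agj}. Lower bounds for $\ell_p$ and Schatten norms are due to \citet{ny,gn}. \citet{dg} treated randomized and parallel methods using blocks of independent signs. Settings where the radius and the smoothness are measured in different $\ell_p$ norms were recently studied by \citet{bullins,martinez}. Here one norm is used for both.

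\paragraph{Comparison with known results.} In Euclidean space with $\Delta=\infty$, the bound $\Theta(\sqrt\kappa+\nu)$ is now known without logarithms and for randomized methods \citep{partIV}. Euclidean upper bounds with the term $(\nu\Lambda)^{2/3}$ appear in \citet{partI,longtails}. The case $q=2$ of our theorem recovers the first result and shows that this term is optimal, as asked by \citet{partI}. We know of no earlier tight bound for the large-gradient term with $q>2$.

For arbitrary spaces, \citet{sst} proved that mirror descent is nearly optimal in \emph{online} convex optimization. The offline lower bounds of \citet{sridharan} use independent signs. They meet the upper bounds only when the Rademacher type and the martingale type of $X^*$ agree, and these can differ \citep{james,px}. Our lower bound needs no such assumption. Corollary~\ref{cor:lip} gives its version for Lipschitz functions.

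\paragraph{Organization.} Section~\ref{sec:setting} introduces the class and the index. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds, and Section~\ref{sec:conclusion} discusses what remains open. Two elementary lemmas are proved in Appendix~\ref{app:tools}.

\begin{table}[ht]
\centering\small
\caption{Complexity $1+N$ in infinite dimension. The first three rows hold up to constants, and the last up to the power $1+o(1)$.}\label{tab:results}
\begin{tabular}{@{}lcll@{}}
\toprule
Space & $q$ & $\Delta=\infty$ & $\Delta=4\varepsilon$\\
\midrule
$L_p$ or Schatten-$p$, $1<p\le2$ & $2$ & $\sqrt\kappa+\nu$ & $\sqrt\kappa+\nu^{2/3}$\\
$L_p$ or Schatten-$p$, $2<p<\infty$ & $p$ & $(\kappa+\nu^2)^{p/(p+2)}$ & $\kappa^{p/(p+2)}+\nu^{p/(p+1)}$\\
Not superreflexive & $\infty$ & $\kappa+\nu^2$ & $\kappa+\nu$\\
Arbitrary $X$ & $q(X)$ & $(\kappa+\nu^2)^{q/(q+2)}$ & $\kappa^{q/(q+2)}+\nu^{q/(q+1)}$\\
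\bottomrule
\end{tabular}
\end{table}

\section{Problem setting}\label{sec:setting}

\begin{definition}[Function class]
For $L_0>0$ and $L_1\ge0$, the class $\F_{L_0,L_1}$ consists of the convex, continuously Fr\'echet differentiable functions $f:X\to\R$ with
\begin{equation}\label{eq:class}
 \norm{\nabla f(x)-\nabla f(y)}_*\le\Bigl(L_0+L_1\sup_{u\in[x,y]}\norm{\nabla f(u)}_*\Bigr)\norm{x-y}\qquad(x,y\in X).
\end{equation}
\end{definition}

Let $\mathcal P_\Delta$ be the set of $f\in\F_{L_0,L_1}$ that have a minimizer of norm at most $R$ and satisfy $f(0)-f^\ast\le\Delta$. An oracle call at $x$ returns $f(x)$ and $\nabla f(x)$. We write $\Nd$ for the least number of calls with which a deterministic method reaches accuracy $\varepsilon$ on all of $\mathcal P_\Delta$. The number $\Nr\le\Nd$ is defined in the same way for randomized methods that succeed with probability at least $2/3$ on each function.

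\begin{definition}[Index of a space]\label{def:index}
Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Set
\[
 \rho_N=\sup\ \frac1N\,\E\Bigl\|\sum_{t=1}^N\xi_t\gamma_t\Bigr\|_* ,
\]
where each $\gamma_t$ ranges over the functions of $\xi_1,\dots,\xi_{t-1}$ with values in the unit ball of $X^*$. The \emph{index} of $X$ is
\[
 q(X)=\inf\bigl\{q\in[2,\infty]:\ \sup\nolimits_NN^{1/q}\rho_N<\infty\bigr\}.
\]
It is \emph{attained} if the infimum belongs to this set. Since $0<\rho_N\le1$, an infinite index is always attained.
\end{definition}

The following results of \citet{pisier} serve only to interpret and compute the index. If $X$ has an equivalent norm with modulus of convexity at least $ct^q$, then $\rho_N=O(N^{-1/q})$. Conversely, such a norm exists for every finite $q>q(X)$. Finally, $q(X)<\infty$ if and only if $X$ is superreflexive.

For $1<p<\infty$, the spaces $L_p$ and the Schatten classes have modulus of convexity of power type $\max\{2,p\}$ \citep{bcl}. Disjointly supported $\gamma_t$ give $\rho_N\ge N^{-1/p}$. Hence their index is $\max\{2,p\}$ and is attained.

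Both of our bounds are expressed through the increasing function
\begin{equation}\label{eq:T}
 T(h)=\kappa h^2+\nu h\min\{\nu h,\Lambda\},
\end{equation}
which satisfies $T(Ch)\le C^2T(h)$ for $C\ge1$. Informally, $T(h)$ is the running time of gradient descent started at distance $hR$ from a minimizer. Up to a constant factor, $\Psi_q$ solves the equation $N=T(N^{-1/q})$.

\section{Upper bound}\label{sec:upper}

In this section $X$ may have any dimension, and $f\in\mathcal P_\Delta$. The method runs an online learner twice.
\begin{itemize}
\item \emph{The first stage} feeds it normalized gradients and bounds the gap independently of $\Delta$.
\item \emph{The second stage} feeds it clipped gradients and couples its points with descent steps.
\end{itemize}
This division follows the Euclidean method of \citet{partIV}. The coupling is that of \citet{ao}, with the damping of \citet{carmon}. Our analysis uses nothing about the learner except its regret.

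\subsection{Descent lemma}

Write $L(x)=L_0+L_1\norm{\nabla f(x)}_*$. The next lemma is proved in Appendix~\ref{app:tools}.

\begin{lemma}[Descent lemma]\label{lem:descent}
For $f\in\F_{L_0,L_1}$ and $x,u\in X$,
\begin{equation}\label{eq:model}
 f(x+u)\le f(x)+\ip{\nabla f(x)}u+\tfrac12L(x)e^{L_1\norm u}\norm u^2 .
\end{equation}
Let $w$ be a unit vector with $\ip{\nabla f(x)}w\ge\frac34\norm{\nabla f(x)}_*$, and let $x^+=x-\frac{\norm{\nabla f(x)}_*}{2L(x)}\,w$. Then
\[
 f(x^+)\le f(x)-\frac{\norm{\nabla f(x)}_*^2}{6L(x)} .
\]
\end{lemma}

\subsection{Online learner}

We include a proof of the following known fact, by the relaxation argument of \citet{rss}.

\begin{lemma}[Regret]\label{lem:regret}
For each $N$ there is a rule that chooses $v_k\in X$, $\norm{v_k}\le1$, from $u_1,\dots,u_{k-1}$ so that, whenever all $\norm{u_k}_*\le1$,
\begin{equation}\label{eq:regret}
 \sum_{k=1}^N\ip{u_k}{v_k}+\Bigl\|\sum_{k=1}^Nu_k\Bigr\|_*\le3N\rho_N .
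\end{equation}
\end{lemma}

\begin{proof}
Let $U_j(w)=\sup\E\norm{w+2\sum_{t\le j}\xi_t\gamma_t}_*$, with the supremum as in Definition~\ref{def:index}. Then $U_0=\norm\cdot_*$ and $U_N(0)=2N\rho_N$. Taking $\gamma_1=u$ shows that
\[
 U_{j}(w+2u)+U_{j}(w-2u)\le2U_{j+1}(w)\qquad(\norm u_*\le1).
\]
At step $k$ put $w=u_1+\dots+u_{k-1}$ and $j=N-k$. The function $U_j$ is a supremum of affine functions with slopes in the unit ball of $X$. One of them is within $\rho_N$ of $U_j$ at $w$. Let $-v_k$ be its slope. Then $U_j(w)\le U_j(w-2u_k)-2\ip{u_k}{v_k}+\rho_N$, and by convexity
\[
 U_j(w+u_k)\le\tfrac12U_j(w+2u_k)+\tfrac12U_j(w)\le U_{j+1}(w)-\ip{u_k}{v_k}+\tfrac12\rho_N .
\]
Summation over $k$ gives~\eqref{eq:regret}.
\end{proof}

Fix $N$ and put $H=3R\rho_N$. We call $v^k=Rv_k$ the points of the learner. They satisfy
\begin{equation}\label{eq:regret-R}
 \sum_{k=1}^N\ip{u_k}{v^k-x^\ast}\le NH .
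\end{equation}
Any other learner with this property can be used below. In a space with modulus of convexity of power type $q$, online mirror descent gives $H=O(RN^{-1/q})$.

\subsection{First stage}

Run the learner with $u_k=\nabla f(v^k)/\norm{\nabla f(v^k)}_*$. In both stages, the method stops if it meets a zero gradient. The analysis is the usual one for normalized gradients \citep[Section~3.2]{nesterov}.

\begin{lemma}[First stage]\label{lem:first}
After $N$ calls the method knows a point $x^0$ with
\[
 f(x^0)-f^\ast\le\Delta_0:=\min\{\Delta,\ L_0H^2e^{L_1H}\}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:regret-R}, some $k$ has $\ip{u_k}{v^k-x^\ast}\le H$. For this $k$, convexity gives
\[
 \sup_{\norm u\le H}f(x^\ast+u)\ge f(v^k)+\norm{\nabla f(v^k)}_*\bigl(H-\ip{u_k}{v^k-x^\ast}\bigr)\ge f(v^k).
\]
By~\eqref{eq:model} at $x^\ast$, the supremum is at most $f^\ast+L_0H^2e^{L_1H}$. Take $x^0=0$ if $\Delta_0=\Delta$, and take the query with the smallest value otherwise.
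\end{proof}

\subsection{Second stage}

\begin{algorithm}[ht]
\caption{Second stage, with a new copy of the learner}\label{alg}
\begin{algorithmic}[1]
\State $A_0=NH/\Delta_0$, \quad $\bar\tau=1/(1+48L_1H)$
\For{$k=1,\dots,N$}
\State $\tau_k=\min\{\bar\tau,\ (48L_0HA_{k-1})^{-1/2}\}$
\State $y^k=(x^{k-1}+\tau_kv^k)/(1+\tau_k)$, \quad $g^k=\nabla f(y^k)$
\State $a_k=\min\{\tau_kA_{k-1},\ 1/\norm{g^k}_*\}$, \quad $b_k=a_k/\tau_k$, \quad $A_k=A_{k-1}+a_k$
\State $x^k=\bigl[(A_{k-1}-b_k)x^{k-1}+(a_k+b_k)(y^k)^+\bigr]/A_k$
\State send $u_k=a_kg^k$ to the learner
\EndFor
\State \Return $x^N$
\end{algorithmic}
\end{algorithm}

Call iteration $k$ of Algorithm~\ref{alg} \emph{clipped} if $a_k<\tau_kA_{k-1}$.

\begin{lemma}[Potential]\label{lem:potential}
At most $N/2$ iterations are clipped, and $A_N(f(x^N)-f^\ast)\le2NH$.
\end{lemma}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{One iteration.} Since $(a_k+b_k)y^k=b_kx^{k-1}+a_kv^k$, convexity gives
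\[
 b_k\bigl(f(y^k)-f(x^{k-1})\bigr)+a_k\bigl(f(y^k)-f^\ast\bigr)\le\ip{u_k}{v^k-x^\ast}.
\]
As $b_k\le A_{k-1}$, the point $x^k$ is a convex combination of $x^{k-1}$ and $(y^k)^+$. Lemma~\ref{lem:descent} now yields
\[
 A_k\bigl(f(x^k)-f^\ast\bigr)\le A_{k-1}\bigl(f(x^{k-1})-f^\ast\bigr)+\ip{u_k}{v^k-x^\ast}-\frac{b_k\norm{g^k}_*^2}{6L(y^k)} .
\]
\item \emph{Clipped iterations.} Here $1/\norm{g^k}_*=a_k<\tau_kA_{k-1}$, so
\[
 \frac{b_k\norm{g^k}_*^2}{6L(y^k)}=\frac1{6\tau_k(L_0a_k+L_1)}\ge\frac1{6(L_0\tau_k^2A_{k-1}+L_1\tau_k)}\ge4H .
\]
\item \emph{Sum.} Let $J$ iterations be clipped. By~\eqref{eq:regret-R} and the choice of $A_0$, we have $A_N(f(x^N)-f^\ast)+4HJ\le2NH$.\qedhere
\end{itemize}
\end{proof}

\subsection{Final bound}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C_0$ such that, in any Banach space,
\[
 N\ge C_0\bigl(1+T(\rho_N)\bigr)\quad\Longrightarrow\quad\Nd\le2N .
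\]
\end{theorem}

\begin{proof}
If $\Delta_0\le\varepsilon$, return $x^0$. Otherwise run Algorithm~\ref{alg} and suppose that $f(x^N)-f^\ast>\varepsilon$. Then $A_N<2NH/\varepsilon$. Put $\alpha=L_0H^2/\varepsilon$ and $\beta=L_1H$.
\begin{itemize}
\item \emph{Unclipped iterations.} Each multiplies the weight by $1+\tau_k$. Those with $\tau_k=\bar\tau$ increase $\log A_k$ by at least $\bar\tau/2$. The others increase $\sqrt{A_k}$ by at least $\tau_k\sqrt{A_{k-1}}/3=(48L_0H)^{-1/2}/3$. By Lemma~\ref{lem:potential},
\[
 \frac N2\le(2+96\beta)\log\frac{2\Delta_0}\varepsilon+30\sqrt{N\alpha}.
\]
\item \emph{The logarithm.} It is at most $1+\min\{\Lambda,\beta+\sqrt\alpha\}$. If $\beta\le\Lambda$, the first term on the right is therefore $O(1+\alpha+\beta^2)$. If $\beta>\Lambda$, it is $O(\beta\Lambda)$, because $\Lambda>1$.
\end{itemize}
Thus $N=O(1+\alpha+\beta\min\{\beta,\Lambda\})=O(1+T(3\rho_N))$. For large $C_0$ this contradicts the hypothesis.
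\end{proof}

\section{Lower bound}\label{sec:lower}

\paragraph{Oracle model.} Each query, and the output, is an arbitrary function of the earlier answers and of a random seed. These points may lie anywhere in $X$. The objective is chosen independently of the seed.

The following object takes the place of a random orthonormal frame.

\begin{definition}[Hidden system]\label{def:system}
An \emph{$(n,h)$-system} is a sequence of random functionals $g_1,\dots,g_n\in X^*$ on a finite probability space, adapted to a filtration $\G_0\subset\dots\subset\G_n$ with $\G_0$ trivial, that has two properties.
\begin{enumerate}
\item[(a)] For all $i$ and all $x\in X$, we have $\E[e^{\ip{g_i}x}\mid\G_{i-1}]\le\exp\bigl(\norm x^2/(2n^8)\bigr)$.
\item[(b)] With probability at least $9/10$, all $\norm{g_i}_*\le1$ and
\[
 \Bigl\|\sum_{i=1}^nz_ig_i\Bigr\|_*\ge\max\Bigl\{h\norm z_1,\ \frac{\norm z_2}{12}\Bigr\}\qquad\text{for all }z\ge0 .
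\]
\end{enumerate}
\end{definition}

Since $\norm z_1\le\sqrt n\norm z_2$, we may increase $h$ to $1/(12\sqrt n)$ if it is smaller. The proof has two parts.
\begin{itemize}
\item \emph{Geometry.} Subsections~\ref{sec:game} and~\ref{sec:systems} produce systems with $h=n^{-1/q-o(1)}$.
\item \emph{Chain.} Subsections~\ref{sec:max}--\ref{sec:embed} turn a system into a random function that requires $n$ calls. It belongs to the class if $n$ is a small multiple of $T(h)$.
\end{itemize}

\subsection{Cutting game}\label{sec:game}

Let $B$ be the closed unit ball of $X^{**}$, and let $h>0$. A position is a set $V\subset X^{**}$. In one round, the first player names $v\in X^{**}$, the second answers with $g\in X^*$, $\norm g_*\le1$, and the position becomes
\[
 V\cap\{x:\ \ip g{v-x}\ge h\}.
\]
Let $M(V,h)\le\infty$ be the least number of rounds in which the first player can force the empty set. Write $M(h)=M(B,h)$. This function is nonincreasing.

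\begin{lemma}[Length of the game]\label{lem:game}
If $q=q(X)>2$, then $M(h)\ge h^{-q}$ for all $h\in(0,1)$.
\end{lemma}

The last two steps of the proof adapt the covering and chaining arguments of \citet{bps,rst}.

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Submultiplicativity.} We show that $M(hh')\le M(h)M(h')$ by simulating a strategy for margin $h$. When it names $v$, play the $M(h')$ rounds that empty the ball $v+hB$ at margin $hh'$. The halfspaces of these rounds intersect in a weak$^*$ closed convex set $P$ that misses the weak$^*$ compact ball $v+hB$. If $P$ is empty, the game is over. Otherwise separation gives $g\in X^*$ of norm one with $\ip g{v-x}\ge h$ on $P$. Pass $g$ to the simulated strategy. The true position stays inside the simulated one, so it is empty after $M(h)$ such phases.

Suppose that the lemma fails at $h$. Then $M(h)\le h^{-q_0}$ for some $2<q_0<q$. Passing to powers of $h$ gives $M(\beta)\le(h\beta)^{-q_0}$ for all $\beta\in(0,1)$.
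\item \emph{Records.} Fix $\gamma_1,\dots,\gamma_N$ as in Definition~\ref{def:index}. For $j\ge1$, fix a strategy that wins in $M_j=M(2^{-j})$ rounds at margin $2^{-j}$. A \emph{record} is a list of fewer than $M_j$ pairs $(t,\pm)$ with nondecreasing $t\le N$. There are at most $(2N+1)^{M_j}$ records. Given a record, let $v_t^j$ be the point that the strategy names after the listed answers $\pm\gamma_{t'}$ with $t'\le t$. It depends only on $\xi_1,\dots,\xi_{t-1}$. Set $v_t^0=0$.

For every $x\in B$ and every sequence of signs, some record satisfies $|\ip{\gamma_t}{v_t^j-x}|\le2^{-j}$ for all $t$. Indeed, as long as this fails at time $t$, one of the answers $\pm\gamma_t$ keeps $x$ in the position, and we append it. This can happen fewer than $M_j$ times.
\item \emph{Chaining.} Let $d_t^j$ be $\ip{\gamma_t}{v_t^j-v_t^{j-1}}$ truncated to $[-3\cdot2^{-j},3\cdot2^{-j}]$. For the records just chosen the truncation has no effect. Telescoping gives, for any $J$,
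\[
 \Bigl\|\sum_t\xi_t\gamma_t\Bigr\|_*\le N2^{-J}+\sum_{j=1}^J\max\sum_t\xi_td_t^j ,
\]
where the maximum is over pairs of records at scales $j-1$ and $j$. For a fixed pair, the inner sum is sub-Gaussian with variance proxy $9N4^{-j}$. Hence
\[
 N\rho_N\le N2^{-J}+6\sum_{j=1}^J2^{-j}\sqrt{NM_j\log(2N+1)} .
\]
Since $M_j=O(2^{jq_0})$ and $q_0>2$, the choice $2^J\asymp N^{1/q_0}$ gives $\rho_N=O(N^{-1/q_0}\sqrt{\log N})$. Thus $q(X)\le q_0$, a contradiction.\qedhere
\end{itemize}
\end{proof}

In a long game the second player can also move at random, with zero mean and without looking at the opponent.

\begin{lemma}[Martingale with a margin]\label{lem:martingale}
Let $0<h<1$ and $M(h)>D$ for an integer $D$. There is a martingale difference sequence $(\gamma_t,b_t)_{t\le D}$ in $X^*\times\R$, on a finite probability space, with $\norm{\gamma_t}_*\le2$ and $|b_t|\le4$, such that for every outcome some $x\in B$ satisfies
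\[
 \ip{\gamma_t}x+b_t\le-h/2\qquad(t=1,\dots,D).
\]
\end{lemma}

\begin{proof}
Let $V\subset B$ and $M(V,h)>j+1$, where $j\ge0$. Write $V_{g,b}=\{x\in V:\ip gx+b\le-h\}$. Let $\mathcal A$ be the set of pairs with $\norm g_*\le1$, $|b|\le2$ and $M(V_{g,b},h)>j$.
\begin{itemize}
\item \emph{Every $v\in X^{**}$ has a pair in $\mathcal A$ with $\ip gv+b\ge0$.} The second player has an answer $g$ to $v$ after which more than $j$ rounds are needed. The new position is $V_{g,b}$ with $b=-\ip gv$. It is nonempty, so $b\le1$. If $b<-2$, replace $b$ by $-2$, for which $V_{g,b}=V$.
\item \emph{A nearly centered mixture.} We claim that the convex hull of $\mathcal A$ meets the open set $\{(g,b):\norm g_*<h/4,\ b>-h/4\}$. If not, the Hahn--Banach theorem gives $v\in X^{**}$ and $\beta\ge0$ with $\sup_{\mathcal A}(\ip gv+\beta b)<0$. Since $b$ is bounded on $\mathcal A$, we may take $\beta>0$. Then $v/\beta$ contradicts the previous step. So there is a finitely supported distribution on $\mathcal A$ whose mean satisfies $\norm{\bar g}_*<h/4$ and $\bar b>-h/4$.
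\item \emph{Iteration.} Draw $(g,b)$ from this distribution, output $(g-\bar g,\,b-\bar b)$, and move to $V_{g,b}$. On this set $\ip{g-\bar g}x+b-\bar b\le-h/2$. Starting from $B$, we can take $D$ such steps and end with a nonempty set.\qedhere
\end{itemize}
\end{proof}

\subsection{Existence of hidden systems}\label{sec:systems}

We use the theorem of \citet{dvoretzky} in the following form. For every $D$, every normed space of sufficiently large or infinite dimension contains vectors $e_1,\dots,e_D$ with $\frac12\norm z_2\le\norm{\sum z_te_t}\le\norm z_2$ for all $z\in\R^D$.

\begin{proposition}[Hidden systems]\label{prop:systems}
Let $X$ be infinite-dimensional, $q=q(X)$ and $\delta>0$. There is $c=c(X,\delta)>0$ such that $X$ has an $(n,cn^{-1/q-\delta})$-system for every $n\ge5$. If the index is attained, one can take $\delta=0$. For $q=\infty$ the constant is absolute.
\end{proposition}

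\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Euclidean system.} In any infinite-dimensional subspace $Y\subset X^*$, take Dvoretzky vectors $e_1,\dots,e_{n^9}$. Split them into $n$ equal blocks, and let $w_i=n^{-4}\sum\xi_te_t$, summed over block $i$. Then $\norm{w_i}_*\le1$ and $\norm{\sum z_iw_i}_*\ge\norm z_2/2$. Property~(a) holds because $\sum_t\ip{e_t}x^2\le\norm x^2$. This is an $(n,\frac12n^{-1/2})$-system, which settles the case $q=2$.
\item \emph{Blocks.} Let $q>2$, and let $k$ be the least integer with $k^{1/2-1/q}\ge n^4$. Set
\[
 h_0=\tfrac12(nk)^{-1/q},\qquad \omega=\max\{1,k^{1/q}\rho_k\},\qquad\sigma=7\omega k^{1-1/q}.
\]
By Lemma~\ref{lem:game}, $M(h_0)>nk$. Take the martingale of Lemma~\ref{lem:martingale} with $D=nk$, and split time into consecutive blocks $I_1,\dots,I_n$ of length $k$. Put
\[
 \Gamma_i=\frac1\sigma\sum_{t\in I_i}\gamma_t .
\]
By Hoeffding's lemma, given the earlier blocks, $\ip{\Gamma_i}x$ is sub-Gaussian with variance proxy $4k\norm x^2/\sigma^2\le n^{-8}\norm x^2$.
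\item \emph{Norms and margins.} Apply Lemma~\ref{lem:regret} within block $i$, with $u_t=\gamma_t/2$. It gives predictable vectors $v_t$ of norm at most one such that
\[
 \sigma\norm{\Gamma_i}_*\le6k\rho_k-\sum_{t\in I_i}\ip{\gamma_t}{v_t}.
\]
The point $x\in B$ of Lemma~\ref{lem:martingale} satisfies $\sigma\ip{\Gamma_i}x\le-kh_0/2-\sum_{t\in I_i}b_t$. The two sums over $I_i$ have mean zero and variances at most $4k$ and $16k$. By Chebyshev's inequality, with probability at least $9/10$ all $2n$ sums are at most $15\sqrt{nk}$ in absolute value. For $n\ge5$, our choice of $k$ gives $15\sqrt{nk}\le kh_0/4\le k^{1-1/q}$. On this event,
\[
 \norm{\Gamma_i}_*\le1,\qquad\ip{\Gamma_i}x\le-\frac{n^{-1/q}}{56\omega}\qquad(i=1,\dots,n).
\]
In particular, $\norm{\sum z_i\Gamma_i}_*\ge n^{-1/q}\norm z_1/(56\omega)$ for $z\ge0$.
\item \emph{Preventing cancellation.} All possible values of the $\Gamma_i$ span a finite-dimensional space $E\subset X^*$. Choose finitely many unit vectors $x_j\in X$ with $\max_j|\ip e{x_j}|\ge\norm e_*/2$ for $e\in E$. Let $Y\subset X^*$ be their annihilator, which has infinite dimension. For $e\in E$ and $w\in Y$ we have $\norm{e+w}_*\ge\norm e_*/2$, and therefore $\norm{e+w}_*\ge\norm w_*/3$.

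Take an independent Euclidean system $(w_i)$ in $Y$, and set $g_i=(\Gamma_i+w_i)/2$. With the product filtration, this is an $(n,n^{-1/q}/(224\omega))$-system.
\item \emph{Size of $\omega$.} By Definition~\ref{def:index}, $\omega=O(k^{\delta'})$ for every $\delta'>0$. Since $k$ is bounded by a fixed power of $n$, we get $\omega=O(n^\delta)$. If the index is attained, $\omega$ is bounded, and if $q=\infty$, then $\omega=1$.\qedhere
\end{itemize}
\end{proof}

\subsection{Smooth maximum}\label{sec:max}

Smoothed maxima are a standard tool for lower bounds \citep{gn,garg}. We need one with the stronger curvature bound~(c) below. Fix $n\ge2$, and for $\mu\in[0,1]$ put
\[
 \chi(\mu)=\sqrt{1-\mu}\,\bigl(\mu^{7/4}+n^{-1/4}\mu^{5/4}\bigr),\qquad
 t_0=\int_0^1\frac{s\,ds}{\chi(s)}\le\int_0^1\frac{s^{-3/4}\,ds}{\sqrt{1-s}}<6 .
\]
The map $t(\mu)=t_0-\int_\mu^1ds/\chi(s)$ is an increasing bijection from $(0,1]$ onto $(-\infty,t_0]$. Define
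\[
 \psi(t(\mu))=\int_0^\mu\frac{s\,ds}{\chi(s)},\qquad\text{and}\qquad\psi(t)=t\quad\text{for }t\ge t_0 .
\]
Then $\psi\in C^2(\R)$, $0<\psi'\le1$ and $\psi''=\chi(\psi')$. Also $\max\{t,0\}\le\psi(t)\le\max\{t,6\}$. For $y\in\R^n$ set
\[
 S_n=y_n,\qquad S_i=S_{i+1}+\psi(y_i-S_{i+1}),\qquad S(y)=S_1 .
\]
Let $S^{(j)}(y)$ be the result of the same recursion started from $S_j=y_j$. It depends only on $y_1,\dots,y_j$, and $S^{(n)}=S$. The map $(a,b)\mapsto b+\psi(a-b)$ is convex, and its partial derivatives are nonnegative with sum one. So each $S^{(j)}$ is a convex $C^2$ function whose gradient is a probability vector.

\begin{lemma}[Smooth maximum]\label{lem:max}
\leavevmode
\begin{enumerate}
\item[(a)] $\max_{i\le j}y_i\le S^{(j)}(y)\le S(y)\le\max_iy_i+6\sqrt n$.
\item[(b)] If $y_l\le y_j-6(l-j)$ for all $l>j$, then $S(y)=S^{(j)}(y)$.
\item[(c)] $\nabla^2S(y)[u,u]\le14\norm{\nabla S(y)}_2\norm u_\infty^2$.
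\end{enumerate}
\end{lemma}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Comparison.} We have $\max\{y_i,S_{i+1}\}\le S_i\le\max\{y_i,S_{i+1}+6\}$. The left inequality gives the first two bounds in~(a). Under the hypothesis of~(b), the right inequality gives $S_l\le y_j-6(l-j)$ for $l=n,\dots,j$. Hence $S_j=y_j$.
\item \emph{Range.} From $(1-s)^{-1/2}\le1+s(1-s)^{-1/2}$ and $\int_0^1s^{-1/4}(1-s)^{-1/2}ds<4$ we get
\[
 -t(1/n)\le n^{1/4}\int_{1/n}^1\frac{s^{-5/4}\,ds}{\sqrt{1-s}}\le4\sqrt n .
\]
Therefore $\psi(-4\sqrt n)\le\sqrt2\,n^{1/4}\int_0^{1/n}s^{-1/4}ds\le2/\sqrt n$. For $y\le0$, downward induction and monotonicity give $S_i\le4\sqrt n+2(n-i)/\sqrt n$. Adding a constant to all coordinates adds it to $S$, so~(a) follows.
\item \emph{Derivatives.} Let $p=\nabla S(y)$, $Q_i=\sum_{l\ge i}p_l$ and $\mu_i=\psi'(y_i-S_{i+1})$ for $i<n$. Differentiating the recursion gives $Q_i=\prod_{l<i}(1-\mu_l)$, $p_i=Q_i\mu_i$ and
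\[
 \nabla^2S[u,u]=\sum_{i<n}Q_i\chi(\mu_i)\bigl(u_i-\ip{\nabla S_{i+1}}u\bigr)^2\le4\norm u_\infty^2\sum_{i<n}Q_i\bigl(\mu_i^{7/4}+n^{-1/4}\mu_i^{5/4}\bigr).
\]
Terms with $Q_i=0$ are omitted below. Since $p_i=Q_i-Q_{i+1}$, every nonincreasing function $w\ge0$ satisfies $\sum_ip_iw(Q_i)\le\int_0^1w$. Put $s=\norm p_2\ge n^{-1/2}$.
\item \emph{Exponent $7/4$.} The terms with $Q_i\le s$ contribute at most $\sum_{Q_i\le s}p_i\le s$. For the others, use H\"older's inequality and $w(Q)=\max\{Q,s\}^{-3}$:
\[
 \sum_{Q_i>s}p_i^{7/4}Q_i^{-3/4}\le s^{3/2}\Bigl(\sum_{Q_i>s}p_iQ_i^{-3}\Bigr)^{1/4}\le(3/2)^{1/4}s .
\]
\item \emph{Exponent $5/4$.} In the same way,
\[
 n^{-1/4}\sum_ip_i^{5/4}Q_i^{-1/4}\le n^{-1/4}s^{1/2}\Bigl(\sum_ip_iQ_i^{-1/3}\Bigr)^{3/4}\le(3/2)^{3/4}s .
\]
As $1+(3/2)^{1/4}+(3/2)^{3/4}<7/2$, this proves~(c).\qedhere
\end{itemize}
\end{proof}

\subsection{Chain with decreasing slopes}

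Let $m\ge\sqrt{2n}$. Set $G_i=e^{(n-i)/m}$ and $\beta=4e^{-m/2}$. Let $\phi(t)=\beta(\sinh t-t)$ for $t\ge0$ and $\phi(t)=0$ otherwise. This is a convex nondecreasing $C^2$ function, with
\[
 \phi''\le\beta+\phi',\qquad\phi'(m)\ge e^{m/2}>G_1 .
\]
For $j=1,\dots,n$ define
\begin{equation}\label{eq:chain}
 \varphi_j(y)=\min_{\lambda\ge0}\bigl\{\lambda+\phi\bigl(S^{(j)}(y^\lambda)\bigr)\bigr\},\qquad y_i^\lambda=y_i+7m-\frac\lambda{G_i},
\end{equation}
and write $\varphi=\varphi_n$. These functions are convex, nonnegative and nondecreasing in each coordinate. The geometric slopes come from \citet{partI}. Formula~\eqref{eq:chain} is the primal form of their conjugate on a weighted simplex, with $S$ in place of their entropy-type smoothing.

\begin{lemma}[Chain]\label{lem:chain}
\leavevmode
\begin{enumerate}
\item[(a)] If $y_n\ge0$, then $\varphi(y)\ge6m$.
\item[(b)] We have $\varphi\ge\varphi_j$. Equality holds at $y$ if $y_j\ge0$ and $y_j\ge y_l$ for all $l>j$.
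\item[(c)] If all $y_i\le-12m$, then $\varphi(y)=0$. If all $y_i\le1$, then $\varphi(y)\le8mG_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Optimality condition.} At a minimizer $\lambda$ in~\eqref{eq:chain}, the derivative in $\lambda$ is nonnegative. Since $\nabla S^{(j)}$ is a probability vector and $G_i\le G_1$,
\begin{equation}\label{eq:slope}
 \phi'\bigl(S^{(j)}(y^\lambda)\bigr)\le G_1 .
\end{equation}
Hence $y_j^\lambda\le S^{(j)}(y^\lambda)\le m$, that is, $\lambda\ge G_j(y_j+6m)$. The case $j=n$ gives~(a).
\item \emph{Statement~(b).} The inequality follows from $S\ge S^{(j)}$. Under the stated conditions, a minimizer $\lambda$ for $\varphi_j$ satisfies, for $l>j$,
\[
 y_j^\lambda-y_l^\lambda\ge\frac\lambda{G_j}\bigl(e^{(l-j)/m}-1\bigr)\ge6(l-j).
\]
By Lemma~\ref{lem:max}(b), $S(y^\lambda)=S^{(j)}(y^\lambda)$. Thus $\varphi(y)\le\varphi_j(y)$.
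\item \emph{Statement~(c).} In the first case take $\lambda=0$, so that $S(y^\lambda)\le-5m+6\sqrt n\le0$. In the second take $\lambda=8mG_1$. Then $y_l^\lambda\le-6(l-1)$ for all $l$. Monotonicity and Lemma~\ref{lem:max}(b) give $S(y^\lambda)\le0$.\qedhere
\end{itemize}
\end{proof}

Minimizing over $\lambda$ preserves the class up to a constant, by the following lemma, proved in Appendix~\ref{app:tools}.

\begin{lemma}[Envelope]\label{lem:envelope}
Let $f:X\to\R$ be convex. If a Fr\'echet differentiable function $F\ge f$ satisfies $F(x)=f(x)$, then $f$ is differentiable at $x$ with gradient $\nabla F(x)$. If every $x$ admits such an $F$ in $\F_{L_0,L_1}$, then $f\in\F_{2L_0,2L_1}$.
\end{lemma}

\subsection{Placing the chain in the space}\label{sec:embed}

A query of very large norm could expose a future functional despite property~(a) of a system. We therefore add a protective term to each link, in the spirit of the wall of \citet{bubeck}. The norm of $X$ may be nonsmooth, so this term is made from conditional moments.

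\begin{proposition}[Hard function]\label{prop:hard}
Suppose that $X$ has an $(n,h)$-system with $n\ge300$ and $h\ge1/(12\sqrt n)$. Let $m\ge\sqrt{2n}$ and $C_1=104000$. For every randomized method with $n-1$ calls there is $f\in\F_{L_0',L_1'}$ with minimum zero, attained at a point of norm at most $R$, such that
\[
 L_0'=\frac{C_1\varepsilon me^{-m/2}}{R^2h^2},\qquad L_1'=\frac{C_1m}{Rh},\qquad
 f(0)\le2\varepsilon e^{n/m},\qquad\sup_x\norm{\nabla f(x)}_*\le\frac{26\varepsilon e^{n/m}}{Rh},
\]
and $f(\hat x)\ge3\varepsilon/2$ with probability at least $4/5$.
\end{proposition}

\begin{proof}
Let $r=2n^2$ and $\alpha_i=(n+1-i)/n$. Define
\[
 W_i(x)=\Bigl(1+\E\Bigl[\sum_{l\ge i}\bigl(8n\ip{g_l}x\bigr)^r\Bigm|\G_{i-1}\Bigr]\Bigr)^{1/r},\qquad
 y_i(x)=\ip{g_i}x+\alpha_iW_i(x).
\]
Put $\hat f_j(x)=\varphi_j(y(x))$ and $\hat f=\hat f_n$. For every outcome, the $y_i$ are convex and $C^2$. So the $\hat f_j$ are convex, and they are differentiable by Lemma~\ref{lem:envelope}. The function $\hat f_j$ is determined by $\G_j$. Let $\mathcal E$ be the event in Definition~\ref{def:system}(b).
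\begin{itemize}
\item \emph{The added terms are nearly flat.} By Definition~\ref{def:system}(a), the conditional $L_r$ norm of $\ip{g_l}x$ is at most $2\sqrt r\,n^{-4}\norm x$. Thus $W_i(x)=\norm{(1,P_ix)}_r$, where $P_i$ is a linear map into a finite-dimensional $\ell_r$ space with
\[
 \norm{P_i}\le8n\cdot n^{1/r}\cdot2\sqrt r\,n^{-4}\le\zeta:=50n^{-2}.
\]
The Hessian of $\norm\cdot_r$ at $w$ is at most $(r-1)\norm u_r^2/\norm w_r$ in direction $u$. For $n\ge300$ it follows that
\[
 W_i(0)=1,\qquad\norm{\nabla W_i}_*\le\zeta\le\frac1{48\sqrt n},\qquad\nabla^2W_i[u,u]\le r\zeta^2\norm u^2\le\frac{\norm u^2}{\sqrt n}.
\]
\item \emph{Smoothness on $\mathcal E$.} Fix $\lambda$. Put $Z(x)=S(y(x)^\lambda)$ and $p=\nabla S(y(x)^\lambda)$. Then $\nabla Z=\sum_ip_i(g_i+\alpha_i\nabla W_i)$ and $\norm p_2\ge n^{-1/2}$, so
\[
 \frac{\norm p_2}{16}\le\frac{\norm p_2}{12}-\zeta\le\norm{\nabla Z}_*\le2 .
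\]
Since $\norm{\nabla y_i}_*\le2$, Lemma~\ref{lem:max}(c) gives
\[
 \nabla^2Z[u,u]\le\bigl(56\norm p_2+n^{-1/2}\bigr)\norm u^2\le912\norm{\nabla Z}_*\norm u^2 .
\]
The convex function $F_\lambda=\lambda+\phi(Z)$ therefore satisfies
\[
 \nabla^2F_\lambda[u,u]=\phi''(Z)\ip{\nabla Z}u^2+\phi'(Z)\nabla^2Z[u,u]\le\bigl(4\beta+914\norm{\nabla F_\lambda}_*\bigr)\norm u^2 .
\]
For a positive semidefinite form, the Cauchy--Schwarz inequality turns this into the same bound on the operator norm. Hence $F_\lambda\in\F_{4\beta,1000}$. Lemma~\ref{lem:envelope} and~\eqref{eq:slope} yield $\hat f\in\F_{8\beta,2000}$ and $\norm{\nabla\hat f}_*\le2G_1$.
\item \emph{Minimizer on $\mathcal E$.} Every convex combination of the $g_i$ has norm at least $h$. By separation in $\R^n$, some $u\in X$ with $\norm u\le1$ satisfies $\ip{g_i}u\le-h/2$ for all $i$. Since $\zeta\le h/4$, we have $y_i(tu)\le1-th/4$ for $t\ge0$. Lemma~\ref{lem:chain}(c) shows that $\hat f$ vanishes at $52mu/h$ and that $\hat f(0)\le8mG_1$.
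\item \emph{One query reveals one link.} Let $x$ be a $\G_{i-1}$-measurable point, and put $w=W_i(x)$ and $\theta=1+1/(2n)$. For $l\ge i$, both $W_l(x)^r$ and $(8n\ip{g_l}x)^r$ have conditional mean at most $w^r$ given $\G_{i-1}$. As $\theta^r\ge2^n$, Markov's inequality shows that, outside an event of probability $2n2^{-n}$,
\[
 W_l(x)\le\theta w,\qquad|\ip{g_l}x|\le\frac w{4n}\qquad(l\ge i).
\]
For $l>i$ we have $\theta\alpha_l\le\alpha_i-1/(2n)$. Consequently
\begin{equation}\label{eq:screen}
 y_i(x)\ge\Bigl(\alpha_i-\frac1{4n}\Bigr)w\ge\max\{0,y_{i+1}(x),\dots,y_n(x)\}.
\end{equation}
By Lemma~\ref{lem:chain}(b), the nonnegative function $\hat f-\hat f_i$ vanishes at $x$. So $\hat f$ and $\hat f_i$ have the same value and gradient there.
\item \emph{The run of the method.} Set
\[
 f(x)=\frac\varepsilon{4m}\,\hat f\Bigl(\frac{52m}{Rh}\,x\Bigr).
\]
On $\mathcal E$, this function has the minimizer and the four bounds in the statement. Rescale the method so that it acts on $\hat f$, and fix its seed. Consider an auxiliary run in which the $i$-th query $x_i$ is answered using $\hat f_i$, and call the output $x_n$. Each $x_i$ is then $\G_{i-1}$-measurable.

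With probability at least $9/10-2n^22^{-n}\ge4/5$, the event $\mathcal E$ occurs and~\eqref{eq:screen} holds at $x_i$ for every $i$. In that case the auxiliary run coincides with the true one, by induction on $i$. Moreover, $\hat f(x_n)\ge6m$ by Lemma~\ref{lem:chain}(a). Averaging over the seed, we find an outcome in $\mathcal E$ for which $f(\hat x)\ge3\varepsilon/2$ with probability at least $4/5$.\qedhere
\end{itemize}
\end{proof}

\subsection{Main lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $c_0=1/(4C_1^2)$. If $X$ has an $(n,h)$-system with $1800\le n\le c_0T(h)$, then $\Nr\ge n$.
\end{theorem}

\begin{proof}
We may assume that $h\ge1/(12\sqrt n)$. One of the two terms of~\eqref{eq:T} is at least $T(h)/2$. In each case we choose $m$ so that the function of Proposition~\ref{prop:hard} lies in $\mathcal P_\Delta$.
\begin{itemize}
\item \emph{Case $n\le2c_0\kappa h^2$.} Take $m=2n$. Then $f(0)\le4\varepsilon$ and $\norm{\nabla f}_*\le43\varepsilon/(Rh)$. So $\nabla f$ is Lipschitz with constant
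\[
 L_0'+\frac{43\varepsilon L_1'}{Rh}\le\frac{88C_1n\varepsilon}{R^2h^2}\le L_0 .
\]
\item \emph{Case $n\le2c_0\nu h\min\{\nu h,\Lambda\}$.} Take $m=\nu h/C_1$, so that $L_1'=L_1$ and $n\le\frac m2\min\{m,\Lambda\}$. Thus $m\ge\sqrt{2n}\ge60$ and $f(0)\le2\sqrt{\varepsilon\Delta}\le\Delta$. Finally, $h^{-2}\le144n\le72m^2$ and $\kappa\ge1$ give
\[
 L_0'\le72C_1m^3e^{-m/2}\,\frac\varepsilon{R^2}\le\frac\varepsilon{R^2}\le L_0 .\qedhere
\]
\end{itemize}
\end{proof}

\begin{theorem}[Complexity in every Banach space]\label{thm:main}
Let $X$ be an infinite-dimensional Banach space, $q=q(X)$ and $0<\delta<1$. There is $C=C(X,\delta)$ such that, for all $L_1\ge0$, $L_0R^2\ge\varepsilon$ and $4\varepsilon\le\Delta\le\infty$,
\[
 C^{-1}\Psi_q^{1-\delta}\le1+\Nr\le1+\Nd\le C\,\Psi_q^{1+\delta}.
\]
If the index is attained, this holds with $\delta=0$. For $q=\infty$ the constant is absolute.
\end{theorem}

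\begin{proof}
For $\theta\ge0$, let $\Psi(\theta)$ be~\eqref{eq:Psi} with $1/\theta$ in place of $q$. Its two summands are the fixed points of the two nonincreasing summands of $N\mapsto T(N^{-\theta})$. Hence
\[
 T(N^{-\theta})\le\Psi(\theta)\ \text{ if }N\ge\Psi(\theta),\qquad
 T(N^{-\theta})\ge\tfrac12\Psi(\theta)\ \text{ if }N\le\tfrac12\Psi(\theta).
\]
\begin{itemize}
\item \emph{Upper bound.} For $\theta=\max\{0,1/q-\delta/2\}$ we have $\rho_N=O(N^{-\theta})$. Since $\Psi(\theta)\ge1$, Theorem~\ref{thm:upper} applies to $N=\lceil C'\Psi(\theta)\rceil$ with a large $C'=C'(X,\delta)$.
\item \emph{Lower bound.} For $\theta=1/q+\delta/2$, Proposition~\ref{prop:systems} gives $(n,cn^{-\theta})$-systems. Take $n=\lfloor c'\Psi(\theta)\rfloor$ with a small $c'=c'(X,\delta)$. If $n\ge1800$, Theorem~\ref{thm:lower} gives $\Nr\ge n$. Otherwise $\Psi(\theta)$ is bounded, and $1+\Nr\ge1$ suffices.
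\item \emph{Exponents.} Moving $\theta$ by at most $\delta/2$ multiplies $1/(1+2\theta)$ and $1/(1+\theta)$ by factors in $[1-\delta,1+\delta]$. Summands below one can be ignored because $\kappa\ge1$. This gives the stated bounds. If the index is attained, both steps work with $\theta=1/q$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}[Lipschitz functions]\label{cor:lip}
Let $X$ be infinite-dimensional. Consider convex $K$-Lipschitz functions on $X$ with a minimizer of norm at most $R$, given by a value and subgradient oracle. If $q=q(X)<\infty$, the deterministic and randomized complexities are $(KR/\varepsilon)^{q+o(1)}$ as $KR/\varepsilon\to\infty$. If $q=\infty$, they are infinite once $KR/\varepsilon$ exceeds an absolute constant.
\end{corollary}

\begin{proof}
Feed the learner subgradients divided by $K$. By~\eqref{eq:regret-R}, the best of $N$ queries has gap at most $3KR\rho_N$. Conversely, the function of Proposition~\ref{prop:hard} with $m=2n$ is $K$-Lipschitz if $h\ge43\varepsilon/(KR)$. Apply Proposition~\ref{prop:systems}.
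\end{proof}

\begin{remark}[Finite dimension]\label{rem:finite}
Theorems~\ref{thm:upper} and~\ref{thm:lower} do not require infinite dimension. Let $2\le p\le\infty$ and $k=n^8$. In $\ell_p^d$ with $d\ge n^9$, take $g_i=k^{1/p-1}\sum_{t\in I_i}\xi_te_t$, where the $e_t$ are coordinate functionals and the $I_i$ are disjoint blocks of size $k$. This is an $(n,n^{-1/p})$-system. Indeed, $\ip{g_i}x$ has variance proxy at most $\norm x_p^2/k$, and $\norm{\sum z_ig_i}_*=\norm z_{p'}$ for the conjugate exponent $p'\le2$. The same system works on the diagonal of $d\times d$ matrices with the Schatten-$p$ norm. Thus the bound $\Theta(\Psi_p)$ holds for these norms, including the spectral norm, as soon as $d\ge\Psi_p^9$.
\end{remark}

\section{Conclusion and open questions}\label{sec:conclusion}

In every infinite-dimensional Banach space, the region of large gradients costs $(L_1R)^{2q/(q+2)+o(1)}$ calls. With a bounded initial gap the exponent becomes $q/(q+1)$. The Euclidean exponents $1$ and $2/3$ are the smallest possible, and randomization improves the exponents in no space. We leave three questions unanswered.
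\begin{itemize}
\item \emph{Unattained index.} In this case our bounds differ by a factor $\Psi_q^{o(1)}$. Is the solution of $N=T(\rho_N)$ always the complexity up to a constant?
\item \emph{Dimension.} For a general space the lower bound gives no explicit dimension, and the power in Remark~\ref{rem:finite} has not been optimized. We do not have matching bounds for an arbitrary fixed finite-dimensional norm.
\item \emph{Two different norms.} Lemma~\ref{lem:game} relies on measuring the radius and the margin in the same norm. Which invariant replaces $q(X)$ when the minimizer lies in an unrelated convex set?
\end{itemize}

\appendix
\section{Auxiliary inequalities}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
\leavevmode
\begin{itemize}
\item \emph{Upper model.} By~\eqref{eq:class} and the continuity of the gradient, $t\mapsto L(x+tu)$ is Lipschitz on $[0,1]$. Its derivative is almost everywhere at most $L_1\norm u\,L(x+tu)$. Gr\"onwall's inequality bounds it by $L(x)e^{L_1\norm u}$. Applying~\eqref{eq:class} again,
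\[
 \norm{\nabla f(x+tu)-\nabla f(x)}_*\le L(x)e^{L_1\norm u}\,t\norm u .
\]
Pairing with $u$ and integrating over $t$ gives~\eqref{eq:model}.
\item \emph{Descent step.} We have $L_1\norm{x^+-x}\le1/2$. So~\eqref{eq:model} gives a decrease of at least $\frac{3-\sqrt e}8\,\norm{\nabla f(x)}_*^2/L(x)$, and $(3-\sqrt e)/8>1/6$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Put $g=\nabla F(x)$ and $D(u)=f(x+u)-f(x)-\ip gu$.
\begin{itemize}
\item \emph{Differentiability.} Since $f\le F$, we have $D(u)\le o(\norm u)$. Convexity gives $D(u)\ge-D(-u)$. Thus $\nabla f(x)=g$, and so $D\ge0$.
\item \emph{Class condition.} If $F\in\F_{L_0,L_1}$, then~\eqref{eq:model} gives $D(u)\le\frac12L(x)e^{L_1\norm u}\norm u^2$. For any $w$ with $\norm w=\norm u$,
\[
 \ip{\nabla f(x+u)-g}w\le D(u+w)-D(u)\le2L(x)e^{2L_1\norm u}\norm u^2 .
\]
Hence $\norm{\nabla f(x+u)-\nabla f(x)}_*\le2L(x)e^{2L_1\norm u}\norm u$ for all $x$ and $u$. In particular, the gradient is continuous. Sum this inequality over a partition of a segment and let the mesh tend to zero. The result is~\eqref{eq:class} with constants $2L_0$ and $2L_1$.\qedhere
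\end{itemize}
\end{proof}

\end{document}
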